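\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb}

\def\Tr{\mathrm{Tr}\,}
\def\dd{\mathrm{d}}
\newcommand{\del}{\partial}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Closing the Burgers equation at finite $N$ in the Wishart ensemble:\\ an exact equation for complex matrices and a lower bound for real ones}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We show that the averaged logarithm of the characteristic polynomial of a diffusing complex Wishart matrix, whose derivative gives the resolvent, satisfies an explicit closed partial differential equation, for every size $N$ and every deterministic initial matrix. The equation is of fifth order, and of third order in time. It differs from its large $N$ limit by a single dispersive term. We then bound from below the order of any analytic equation that holds on an open set of initial singular values. For complex matrices, with a fixed difference of the two dimensions and $N$ large enough, neither five nor three can be lowered. For real matrices there is no closure of bounded order: the least order of such an equation, even a local one, lies between $\sqrt{2N}-7/2$ and $\sqrt{2N}$.
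\end{abstract}

\maketitle

\section{Introduction}

Blaizot, Nowak and Warcho\l{}~\cite{BNW1} have described the spectrum of a diffusing Wishart matrix $L=K^\dagger K$, with $K$ of size $M\times N$, in the language of fluid dynamics. At large $N$ the resolvent satisfies an inviscid equation of Burgers type~\cite{DUGU}, whose characteristics become singular at the edges of the spectrum. At finite $N$ the evolution of the resolvent involves the two-point density, and a hierarchy of equations opens up. The authors of Ref.~\cite{BNW1} saw no way to carry their description of the level density past the large $N$ limit. They therefore replaced $\av{\ln\det(z-L)}$ by $\ln\av{\det(z-L)}$, and obtained for the latter an exact viscous equation.

This exact equation was soon extended to arbitrary initial matrices~\cite{BNW2}, and it has recently been studied as the rectangular finite free heat flow~\cite{CM}. For the resolvent itself, the closed equations that we know of are of two kinds. Those that allow a general initial matrix hold at $N=\infty$~\cite{DUGU,FG}. Those that hold at finite $N$ concern the vanishing initial matrix. They are linear ordinary differential equations, of third order for complex matrices~\cite{GT,RF} and of fifth order for real ones~\cite{RF}. In the neighboring Hermitian problem there are also finite $N$ equations for gap probabilities with a two-level source, which contain derivatives with respect to the source~\cite{AVM}.

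In this paper we determine how far one can go with a finite $N$ and a general deterministic initial matrix at the same time. The unknown is $\Phi=\av{\ln\det(L-z)}$, and an equation is called closed if it involves only $z$, the time $t$, and $\Phi$ with its derivatives in these two variables, and holds for an open set of initial singular values. Since $\Phi$ depends on $N$ parameters and has about $k^2/2$ derivatives of order at most $k$, a local equation of order about $\sqrt{2N}$ always exists. The question is whether one can do better than this count.

The answer depends on the symmetry class. For complex matrices we find one explicit equation of fifth order, and third order in time, in which the dimensions enter only through $\nu=M-N$ (Theorem~\ref{thm1}). For fixed $\nu$ and large $N$ both orders are minimal, and an equation of first or second order in time, such as a viscous Burgers equation, needs a number of $z$ derivatives proportional to $N$ (Theorem~\ref{thm2}). For real matrices the parameter count is optimal up to an additive constant (Theorem~\ref{thm3}). The bounded order found in Ref.~\cite{RF} for the real ensemble thus does not survive a general initial condition.

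Several ingredients are borrowed. Diffusion equations for ratios of determinants come from the supersymmetry method~\cite{GW}. Br\'ezin and Hikami~\cite{BH} observed that, for the Gaussian unitary ensemble with a source, a derivative of the level density factorizes, because differentiation cancels the denominator of the kernel. Our Eq.~(\ref{fact1}) is a Wishart counterpart of this observation. The passage from a pair of linear equations to a fluid equation is that of Madelung~\cite{MAD}. To our knowledge, the closed equation for $\Phi$ and the two lower bounds are new. A different obstruction for real matrices, concerning linear differential relations between the laws of eigenvalues and of diagonal entries, appears in Ref.~\cite{KZ}.

We begin by turning the existence of a closed equation into a statement about the rank of a Jacobian matrix. We then derive the exact equation, and relate it to the complex characteristics of Ref.~\cite{BNW1}. Its minimality is proved by linearizing around an initial spectrum placed at infinity. We turn finally to real matrices, where the rank is read off from the continuation of $\Phi$ through the spectrum. An algebraic lemma needed there is proved in the Appendix.

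\section{Diffusing Wishart matrices and the closure problem}

Let $M\ge N$, $\nu=M-N$ and $r=N/M$. The entries of $K$ perform independent Brownian motions, real ($\beta=1$) or complex ($\beta=2$). Thus $K(t)$ is distributed as $K(0)+\sqrt t\,\Xi$, where $\Xi$ has independent standard real or complex Gaussian entries, $\av{|\Xi_{ij}|^2}=1$. The matrix $K(0)$ is deterministic. By invariance we may take it diagonal, with real entries $\kappa_1,\dots,\kappa_N$. For $z\notin[0,\infty)$ we set
\begin{equation}
\Phi(z,t;\kappa)=\av{\Tr\ln\left[L(t)-z\right]},\qquad
G(z,t)=\frac1N\av{\Tr\frac1{z-L(t)}}=\frac1N\,\Phi_z ,
\end{equation}
with the principal logarithm. Subscripts $z$, $w$ and $t$ on functions denote derivatives. Writing the average as an integral against the Gaussian density of $K(t)$, one sees that $\Phi$ is holomorphic on the connected domain
\begin{equation}
\mathcal D=\{z\notin[0,\infty),\ \mathrm{Re}\,t>0,\ \kappa\in\mathbb C^N\}.
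\end{equation}
We call a point of $\mathcal D$ physical if $t$ and $\kappa$ are real.

For $\beta=2$ the eigenvalues $\lambda_i$ of $L$ form a diffusion with generator~\cite{KO,BNW1}
\begin{equation}\label{gen}
\mathcal L=\sum_i\left[\lambda_i\frac{\del^2}{\del\lambda_i^2}+\Big(\nu+1+2\lambda_i\sum_{j(\ne i)}\frac1{\lambda_i-\lambda_j}\Big)\frac{\del}{\del\lambda_i}\right].
\end{equation}
We shall use $\del_t\av F=\av{\mathcal LF}$ only for symmetric $F$ which, as functions of $K$, are smooth with polynomially bounded derivatives.

We now say precisely what is meant by closure. Let $I$ be a finite set of pairs $(j,m)$ of nonnegative integers. A \emph{closed equation of type $I$} is a relation
\begin{equation}\label{closed}
\mathcal E\Big(z,t,\big(\del_t^j\del_z^m\Phi\big)_{(j,m)\in I}\Big)=0
\end{equation}
that holds on a nonempty open set of physical points $(z,t,\kappa)$. Here $\mathcal E$ is holomorphic on a connected open subset of $\mathbb C^{2+|I|}$ and not identically zero. It may depend on $M$ and $N$ in any way, but not on $\kappa$. The order of the equation is the largest value of $j+m$ on $I$.

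\begin{lemma}\label{rank}
A closed equation of type $I$ exists if and only if the $|I|\times N$ matrix
\begin{equation}
\mathcal J_I=\Big(\del_t^j\del_z^m\,\frac{\del\Phi}{\del\kappa_i}\Big)_{(j,m)\in I,\ 1\le i\le N}
\end{equation}
has rank smaller than $|I|$ everywhere on $\mathcal D$.
\end{lemma}

Indeed, consider the map that sends $(z,t,\kappa)$ to the argument of $\mathcal E$. Its rank is $2+\mathrm{rank}\,\mathcal J_I$. A minor of $\mathcal J_I$ that is not identically zero is nonzero somewhere in every open set of physical points. If there is such a minor of size $|I|$, the map is a submersion at a point where (\ref{closed}) holds. The relation extends to a complex neighborhood of that point, so $\mathcal E$ vanishes on an open set, which is excluded. If there is no such minor, we choose a physical point where the rank is maximal. By the constant rank theorem a neighborhood of it is mapped into a submanifold of positive codimension, and a local defining function gives $\mathcal E$.

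\section{Exact dynamics of the resolvent for complex matrices}

In this section and the next, $\beta=2$. We use the two averages
\begin{equation}
Q(z,t)=\av{\det(z-L)},\qquad P(z,t)=\av{\frac1{\det(z-L)}},
\end{equation}
and the operators
\begin{equation}
B_z=z\del_z^2+(1+\nu)\del_z,\qquad \tilde B_z=z\del_z^2+(1-\nu)\del_z,\qquad X=t^2\del_t+2tz\del_z .
\end{equation}

\subsection{The ratio of two characteristic polynomials}

Let $Z=\det(w-L)/\det(z-L)$, and put $x_i=1/(z-\lambda_i)$, $y_i=1/(w-\lambda_i)$. Then $\del_{\lambda_i}Z=(x_i-y_i)Z$ and $\del_{\lambda_i}^2Z=2(x_i^2-x_iy_i)Z$. We have the elementary identities
\begin{equation}
\lambda_ix_i=zx_i-1,\qquad \frac{x_i-x_j}{\lambda_i-\lambda_j}=x_ix_j,\qquad \lambda_ix_iy_i=\frac{zx_i-wy_i}{w-z},
\end{equation}
and the analogues of the first two for $y_i$. Symmetrizing the double sum in (\ref{gen}), we get
\begin{equation}
\frac{\mathcal LZ}{Z}=z\Big(\sum_{i\ne j}x_ix_j+2\sum_ix_i^2\Big)-w\sum_{i\neq j}y_iy_j+(\nu-1)\sum_ix_i-(\nu+1)\sum_iy_i-2\sum_i\frac{zx_i-wy_i}{w-z},
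\end{equation}
that is,
\begin{equation}\label{LZ}
\mathcal LZ=(\tilde B_z-B_w)Z+\frac{2}{w-z}\,(zZ_z+wZ_w).
\end{equation}
The operator $\tilde B_z-B_w$ annihilates $1/(w-z)$. By the product rule, Eq.~(\ref{LZ}) therefore becomes
\begin{equation}\label{LK}
\mathcal L\mathcal K=(\tilde B_z-B_w)\mathcal K,\qquad \mathcal K(w,z)=\frac{Z-1}{w-z}.
\end{equation}
The function $\mathcal K$ is a polynomial of degree $N-1$ in $w$, and $\av{\mathcal K(z,z)}=\Phi_z$. The coefficient of $z^{-N}$ in (\ref{LZ}) at large $z$, and that of $w^{N-1}$ in (\ref{LK}), give the two linear equations
\begin{equation}\label{heat}
Q_t=-B_zQ,\qquad P_t=\tilde B_zP .
\end{equation}
The first is the equation of Refs.~\cite{BNW1,BNW2}.

\subsection{Factorization}

At $t=0$, multiplication by $w-z$ turns $\av{\mathcal K}$ into $Q(w)P(z)-1$. To transport this relation to later times, we introduce
\begin{equation}
T_w=w-t(2w\del_w+1+\nu)+t^2B_w,\qquad \tilde T_z=z+t(2z\del_z+1-\nu)+t^2\tilde B_z .
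\end{equation}
Since $[B_w,w]=2w\del_w+1+\nu$ and $[B_w,w\del_w]=B_w$, the operator $T_w$ commutes with $\del_t+B_w$. Likewise $\tilde T_z$ commutes with $\del_t-\tilde B_z$. Hence
\begin{equation}
U=(T_w-\tilde T_z)\av{\mathcal K}-Q(w,t)P(z,t)+1
\end{equation}
satisfies $U_t=(\tilde B_z-B_w)U$, and it vanishes at $t=0$.

We first regard $\mathcal K$ and $P$ as formal series in $1/z$, averaged term by term. Then $U$ is a series in the monomials $w^iz^{-m}$ with $0\le i\le N$ and $m\ge0$. Both $B_w$ and $\tilde B_z$ lower the degree $i-m$ by one. By descending induction on the degree, every coefficient of $U$ is constant in time, and so is zero. Now (\ref{LK}) gives
\begin{equation}
(T_w-\tilde T_z)\av{\mathcal K}=\left[w-z-2t(w\del_w+z\del_z+1)-t^2\del_t\right]\av{\mathcal K}.
\end{equation}
Setting $w=z$ we obtain, as an identity of formal series,
\begin{equation}\label{fact1}
QP=1-t^2\Phi_{zt}-2t\,\del_z(z\Phi_z).
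\end{equation}

To see that it holds for the functions themselves, consider the functions of $z<0$ of the form
\begin{equation}\label{class}
\text{polynomial}+\int_0^\infty e^{sz}g(s)\,\dd s ,
\end{equation}
with $g$ holomorphic and polynomially bounded in some half-plane $\mathrm{Re}\,s>-\epsilon$. This class is stable under $\del_z$ and, by integration by parts, under multiplication by $z$. It contains $\Phi_z$, with $g=-\av{\Tr e^{-sL}}$, because $\Tr L$ has an exponential moment. It contains $\Phi_{zt}$, for which the Gaussian density is replaced by its time derivative. It also contains $P$, since $\prod_i(\lambda_i-z)^{-1}$ is of the form (\ref{class}) with $g=s^{N-1}\int e^{-s\sum_i\omega_i\lambda_i}\dd\omega$, integrated over the unit simplex. The difference of the two sides of (\ref{fact1}) thus belongs to the class, and its asymptotic series at $z\to-\infty$ is zero. By Watson's lemma its polynomial part and all Taylor coefficients of its $g$ vanish. This proves (\ref{fact1}) for $z<0$, and by analyticity for all $z\notin[0,\infty)$.

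It is now natural to define
\begin{equation}\label{Psi}
\Psi=z-\nu t-X\Phi=z-\nu t-t^2\Phi_t-2tz\Phi_z .
\end{equation}
We claim that
\begin{equation}\label{fact2}
\Psi_z=QP,\qquad \Psi_t=z(QP_z-Q_zP)-\nu QP .
\end{equation}
The first relation is (\ref{fact1}). By (\ref{heat}), both sides of the second have the $z$ derivative $(QP)_t$. Both tend to $-\nu-2N$ as $z\to-\infty$, because $\Phi=N\ln(-z)+O(1/z)$, $Q\sim z^N$ and $P\sim z^{-N}$, and these expansions can be differentiated. The two sides are therefore equal.

\subsection{The closed equation}

It remains to eliminate $Q$ and $P$. Let $V=\Psi_t/\Psi_z$ and $\sigma=\Psi_{zz}/\Psi_z$. According to (\ref{fact2}),
\begin{equation}
\del_z\ln(PQ)=\sigma,\qquad \del_z\ln(P/Q)=\frac{V+\nu}{z}\equiv\delta .
\end{equation}
Equations (\ref{heat}) give
\begin{equation}
\del_t\ln(P/Q)=z\sigma_z+\frac z2(\sigma^2+\delta^2)+\sigma-\nu\delta=\frac{V^2-\nu^2}{2z}+(z\sigma)_z+\frac z2\sigma^2 .
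\end{equation}
Equating the mixed derivatives of $\ln(P/Q)$, we arrive at our first result.

\begin{theorem}\label{thm1}
Let $\beta=2$, $M\ge N\ge1$, and let $K(0)$ be any deterministic matrix. Define $\Psi$ by (\ref{Psi}), and let $V=\Psi_t/\Psi_z$, $\sigma=\Psi_{zz}/\Psi_z$. Then, for $t>0$ and as an identity of meromorphic functions of $z\notin[0,\infty)$,
\begin{equation}\label{main}
V_t-VV_z+\frac{V^2-\nu^2}{2z}=z\,\del_z\Big[(z\sigma)_z+\frac z2\,\sigma^2\Big].
\end{equation}
After clearing denominators this is a polynomial equation for $\Phi$, of order five and of order three in $t$, whose coefficients depend on $M$ and $N$ only through $\nu$.
\end{theorem}

Equation (\ref{main}) contains pure time derivatives of $\Phi$, which are integrals of the resolvent. There is also a polynomial equation for $NG$ alone, of order at most six, which again depends only on $\nu$. Indeed, by (\ref{fact1}) and (\ref{heat}), the 28 derivatives of $NG$ of order at most six are polynomials, over the field $\mathbb C(z,t)$, in the following 27 quantities: $\del_z^m(NG)$ for $m\le6$, $\del_z^mQ$ and $\del_z^mP$ for $m\le 8$, $\del_t^5(QP)$ and $\del_t^4\del_z(QP)$. They are consequently algebraically dependent.

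\subsection{Connection to the complex characteristics}

The rescaled time of Ref.~\cite{BNW1} is $\tau=Mt$. In terms of the velocity $u=-\del_\tau\Psi/\Psi_z$ of the level curves of $\Psi$, Eq.~(\ref{main}) reads
\begin{equation}\label{scaled}
\del_\tau u+u\,\del_zu-\frac{u^2-(1-r)^2}{2z}=-\frac{z}{M^2}\,\del_z\Big[(z\sigma)_z+\frac z2\,\sigma^2\Big].
\end{equation}
For comparison, the large $N$ equation of Ref.~\cite{BNW1}, integrated once in $z$, is $N^{-1}\del_\tau\Phi=-(1-r)G-rzG^2$. Inserting it in (\ref{Psi}) gives
\begin{equation}
\Psi=z(1-r\tau G)^2-(1-r)\tau(1-r\tau G).
\end{equation}
This combination, familiar from Refs.~\cite{DS,FG}, is constant along the characteristics $\dd z/\dd\tau=1-r+2rzG$, $\dd G/\dd\tau=-rG^2$. It is the starting point $z_0$ of the characteristic through $(z,\tau)$. One then has $u=1-r+2rzG$, and the left side of (\ref{scaled}) vanishes.

Thus $\Psi$ is a finite $N$ version of the label $z_0$, and its Jacobian $\Psi_z$ is exactly $\av{\det}\av{1/\det}$. At fixed $r$, the whole finite size correction to the motion of the characteristics is the dispersive term on the right of (\ref{scaled}), with coefficient $1/M^2$.

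\section{Minimality of the exact equation}

Equation (\ref{main}) is more complicated than the viscous equation obeyed by $\ln Q$. We show in this section that this cannot be avoided.

\begin{theorem}\label{thm2}
Let $\beta=2$. For every integer $\nu\ge0$ there is a constant $C=C(\nu)$ with the following properties.

(i) If $N\ge C(n+1)$, there is no closed equation of type $I_n=\{(j,m):j\le2,\ m\le n\}$.

(ii) If $N\ge9C$, there is no closed equation of order at most four.

(iii) If $N\ge C(2k+1)$, every polynomial closed equation of order at most $k$ follows from (\ref{main}), in the sense that it becomes an identity when $\Phi_{ttt}$ and its derivatives are eliminated by means of (\ref{main}).
\end{theorem}

\subsection{Linearization around a spectrum at infinity}

Suppose that a closed equation of type $I_n$ exists. Take the $\kappa_i^2$ distinct and nonzero, and write
\begin{equation}
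q(z)=\det[L(0)-z]=e^{c_0}(1+c_1z+\dots+c_Nz^N).
\end{equation}
For $z<0$ the functions $\Phi$, $Q$, $P$ are smooth up to $t=0$. Their Taylor coefficients in $t$ are obtained by iterating $\mathcal L$, and are holomorphic at $z=0$. We may thus regard them as formal series in $z$ and $t$. Up to a common sign, $Q=e^{-tB_z}q$ and $P=e^{t\tilde B_z}(1/q)$.

Equations (\ref{fact2}) and $\Psi(0,0)=0$ determine the series $\Psi$. Since $Xz^mt^j=(j+2m)z^mt^{j+1}$, Eq.~(\ref{Psi}) then determines $\Phi$, apart from its constant term $c_0$. It follows that all coefficients of $\Phi-c_0$ are polynomials in $c_1,\dots,c_N$.

The derivatives $\del/\del\kappa_i$ span the variations $\delta q=e^{c_0}z^m$ with $0\le m<N$. These act as $\del/\del c_m$ for $m\ge1$, and as $\del/\del c_0-\sum_{i\ge1}c_i\,\del/\del c_i$ for $m=0$. By Lemma~\ref{rank}, all minors of size $|I_n|$ formed with these variations vanish. The coefficients of the minors are polynomials in $c_1,\dots,c_N$, and these parameters fill an open subset of $\mathbb R^N$. So the minors vanish also at $c_1=\dots=c_N=0$, which corresponds to $q=1$.

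Let $\phi_m(z,t)$ be the variation of $\Phi$ at $q=1$ in the direction $\delta q=z^m$, as given by the above formulas. It is defined for every $m\ge0$, does not depend on $N$, and is a homogeneous polynomial of degree $m$. Evaluating the minors at $z=t=1$, we find a nonzero functional
\begin{equation}
D=\sum_{(j,l)\in I_n}d_{jl}\,\del_t^j\del_z^l\Big|_{z=t=1}
\end{equation}
such that $D\phi_m=0$ for all $m<N$. In terms of the generating function $\phi(z,t;s)=\sum_m\phi_ms^m/m!$, this says that
\begin{equation}\label{vanish}
D\phi=O(s^N)\qquad\text{as } s\to0 .
\end{equation}

The function $\phi$ can be computed. Put
\begin{equation}
g_\pm=(1\pm ts)^{\mp\nu}\exp\frac{sz}{1\pm ts}.
\end{equation}
For $\delta q=e^{sz}$, Eqs.~(\ref{heat}) give $\delta Q=g_+/(1+ts)$ and $\delta P=-g_-/(1-ts)$. The linearization of (\ref{fact2}) is then solved by $\delta\Psi=(g_+-g_-)/s$, so that
\begin{equation}\label{Xphi}
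X\phi=\frac{g_--g_+}{s},\qquad \phi(0,0;s)=1 .
\end{equation}
The variable $\eta=z/(t^2s)$ is annihilated by $X$. Integrating at fixed $\eta$ we get
\begin{equation}\label{phi}
\phi=1+\int_0^{ts}\Big[(1-y)^{\nu}e^{\eta y^2/(1-y)}-(1+y)^{-\nu}e^{\eta y^2/(1+y)}\Big]\frac{\dd y}{y^2}.
\end{equation}
The integrand is regular at $y=0$. Rescaling $y$ by $ts$ shows that $\phi$ is holomorphic for $|ts|<1$.

\subsection{Monodromy of the generating function}

We first show that $D\phi$ is not identically zero as a function of $s$. Since $X=t^2\del_t+\cdots$, we can write
\begin{equation}
D=\Big\{\left[A_1(\del_z)\del_t+A_0(\del_z)\right]X+A_2(z\del_z)\Big\}\Big|_{z=t=1},
\end{equation}
with polynomials $A_0,A_1,A_2$. Assume that $D\phi\equiv0$, and continue this identity in $s$ once around $s=1$. By (\ref{Xphi}), $X\phi$ is single valued. By (\ref{phi}), $\phi$ acquires the additional term
\begin{equation}
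\oint_{y=1}(1-y)^\nu e^{\eta y^2/(1-y)}\frac{\dd y}{y^2}=\sum_{l>\nu}h_l\,\eta^l,\qquad |h_l|=\frac{2\pi}{l!}\binom{2l-2}{l-\nu-1}\ne0 .
\end{equation}
Therefore $\sum_lA_2(l)h_ls^{-l}\equiv0$. Thus $A_2(l)=0$ for all integers $l>\nu$, and $A_2=0$.

What remains is that $A_1(\del_z)\del_t+A_0(\del_z)$ takes the same value on $g_+$ and on $g_-$ at $z=t=1$. These values are rational multiples of $e^{s/(1+s)}$ and of $e^{s/(1-s)}$. The ratio of the two exponentials is not rational, so both values vanish. With $\mu=s/(1\pm ts)$ one has $\del_zg_\pm=\mu g_\pm$ and $\del_tg_\pm=(\mp z\mu^2-\nu\mu)g_\pm$. Hence, for both signs and identically in $\mu$,
\begin{equation}
\mp\mu^2\left[A_1(\mu)+A_1'(\mu)\right]-\nu\mu A_1(\mu)+A_0(\mu)=0 .
\end{equation}
Subtraction gives $A_1+A_1'=0$, so the polynomial $A_1$ is zero, and then $A_0=0$. This contradicts $D\ne0$.

\subsection{The order of vanishing}

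We use Shidlovskii's lemma~\cite{SHID} in the following form. \emph{Let $f_1,\dots,f_p$ be holomorphic at $s=0$ and satisfy a first order linear differential system with coefficients in $\mathbb C(s)$. There is a constant $C_0$ such that, for all polynomials $\pi_i$ of degree at most $\ell$, the function $\sum_i\pi_if_i$ either vanishes identically or has a zero of order at most $p\ell+C_0$ at the origin.} The lemma is often stated for $f_i$ linearly independent over $\mathbb C(s)$. The general case follows by passing to a maximal independent subset.

We apply it to $f=(\phi,\phi_z,\phi_{zz},g_+,g_-)$. Differentiating (\ref{phi}), and substituting $v=1-y$ in the first term and $v=1/(1+y)$ in the second, we find
\begin{equation}
t^2s\,\phi_z=\int_{1-ts}^{1/(1+ts)}v^{\nu-1}e^{\eta(v+1/v-2)}\,\dd v .
\end{equation}
The operator $\eta^2\del_\eta^2+(4\eta^2+\eta)\del_\eta+2\eta-\nu^2$ turns the integrand into the $v$ derivative of
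\begin{equation}
\left[\eta(v-1/v)-\nu\right]v^\nu e^{\eta(v+1/v-2)},
\end{equation}
whose values at the two endpoints are rational multiples of $g_\pm$. So $\phi_{zzz}$ is a rational combination of the components of $f$. By (\ref{Xphi}) the same is true of $\phi_t$, and hence of $\phi_{zt}$ and $\phi_{zzt}$. It is also true of the $s$ derivatives, because each component is homogeneous under $(z,t,s)\to(\gamma z,\gamma t,s/\gamma)$. In all these relations the denominators are powers of $\Delta=zts(1-t^2s^2)$.

In particular, at $z=t=1$ the vector $f$ satisfies a linear system in $s$ that depends only on $\nu$. Each derivative in $z$ or $t$ raises the power of $\Delta$ and the degree of the numerators by a bounded amount. After multiplication by a power of $s(1-s^2)$, the function $D\phi$ is therefore of the form $\sum_i\pi_if_i$ with degrees $O(n+1)$. As it is not identically zero, its order at the origin is smaller than $C(n+1)$ for some $C=C(\nu)$. Comparison with (\ref{vanish}) gives $N<C(n+1)$, which proves (i).

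For the other two statements, give $\del_t^j\del_z^m$ the weight $2j+m$. Equation (\ref{main}) expresses $\Phi_{ttt}$ rationally through derivatives with $j\le2$ and weight at most six, the denominator being a product of powers of $z$, $t$ and $\Psi_z$. Repeated substitution thus expresses every derivative through derivatives with $j\le2$, without raising the weight. A polynomial equation of order at most $k$ becomes a relation of type $I_{2k}$, which must be trivial by (i). This is (iii).

Finally, suppose that there is a closed equation of order at most four. By Lemma~\ref{rank} there is a nonzero differential operator $D_*$ in $z$ and $t$, of order at most four and with coefficients meromorphic on $\mathcal D$, that annihilates all $\del\Phi/\del\kappa_i$. So does the linearization $D_0$ of (\ref{main}), which has order exactly five. Division with respect to $\del_t$ gives $D_*=D_1D_0+D_2$, where $D_2$ involves only derivatives from $I_8$. By (i) and Lemma~\ref{rank}, $D_2=0$ when $N\ge9C$. Then $D_*=D_1D_0$ has order at least five, a contradiction. This proves (ii).

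\section{The lower bound for real matrices}

We now take $\beta=1$. The number of derivatives of order at most $k$ is
\begin{equation}
d=\tfrac12(k+1)(k+2).
\end{equation}

\begin{theorem}\label{thm3}
Let $\beta=1$ and $M\ge N$. A closed equation of order at most $k$ exists if $N<d$, and does not exist if $N\ge d+2k+3$. The least order $k_N$ of a closed equation therefore satisfies
\begin{equation}\label{kN}
\sqrt{2N}-\tfrac72<k_N<\sqrt{2N}.
\end{equation}
\end{theorem}

In particular, a closed equation for the resolvent alone has order larger than $\sqrt{2N}-9/2$.

The existence statement is immediate from Lemma~\ref{rank}. The two statements together give $k_N(k_N+1)\le2N<k_N^2+7k_N+8$, and hence (\ref{kN}). We assume from now on that $N\ge d+2k+3$, so that $N\ge4$, and we look for a nonzero minor of size $d$.

\subsection{Moving away from the hard edge}

Let $Y$ be a real symmetric $N\times N$ matrix with density proportional to $e^{-\Tr Y^2/2}$. For $A=\mathrm{diag}(a_1,\dots,a_N)$ and $\mathrm{Im}\,z>0$ define
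\begin{equation}
H=A+\sqrt t\,Y,\qquad \Theta(z,t;a)=\av{\Tr\ln(H-z)}.
\end{equation}
If $\kappa_i=1+\epsilon a_i$, then $L(\epsilon^2t)$ is distributed as $1+2\epsilon H+\epsilon^2E^TE$. Here $E$ is $A$, completed by zero rows, plus $\sqrt t\,\Xi$, and $Y$ is the symmetric part of the upper square block of $\Xi$. Resolvents are bounded by $1/\mathrm{Im}\,z$, so dominated convergence gives
\begin{equation}
\lim_{\epsilon\to0^+}\left[\Phi(1+2\epsilon z,\epsilon^2t;1+\epsilon a)-N\ln2\epsilon\right]=\Theta(z,t;a),
\end{equation}
together with all derivatives, for $t>0$ and real $a$. It is thus enough to show that the matrix $(\del_t^j\del_z^m\del_{a_i}\Theta)_{j+m\le k}$ has a minor of size $d$ that is not identically zero.

\subsection{An integral representation}

Let $\chi$ be a real $N\times2$ matrix and $S=\chi^T\chi$. For $\mathrm{Im}\,z>0$, Gaussian integration gives
\begin{equation}
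-\Tr\frac1{(z-H)^2}=\frac{4\det(z-H)}{(i\pi)^N}\int\dd\chi\;S_{12}^2\;e^{i\Tr\chi^T(z-H)\chi}.
\end{equation}
The average of the left side is $\Theta_{zz}$. On the right side, averaging the exponential produces the factor $e^{-t\Tr S^2/2}$ and shifts $Y$ to $Y-i\sqrt t\,\chi\chi^T$ in the determinant. We write $\chi=O_2S^{1/2}$, where $O_2$ consists of the first two columns of an orthogonal matrix $O$. The measure $\dd\chi$ is proportional to $(\det S)^{(N-3)/2}\dd S\,\dd O$, with $\dd O$ the Haar measure~\cite{MUIR}. With $b=O_2^TAO_2$ we obtain
\begin{equation}\label{rep}
\Theta_{zz}=c_N\int\dd O\int_{S>0}\dd S\,(\det S)^{\frac{N-3}2}S_{12}^2\;e^{i\Tr S(z-b)-\frac t2\Tr S^2}\av{\det\left[z-O^TAO+it(S\oplus0)-\sqrt t\,Y\right]},
\end{equation}
where $c_N\ne0$.

The right side is holomorphic for $z\in\mathbb C$, $\mathrm{Re}\,t>0$ and $a\in\mathbb C^N$. The function $\Theta$ is holomorphic in the same variables when $\mathrm{Im}\,z>0$, so two integrations in $z$ extend it to this whole domain. Its minors extend as well, and we may look for a nonzero value anywhere. We shall go far into the lower half-plane.

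\subsection{Asymptotics beyond the spectrum}

Fix real numbers $\alpha_1<\dots<\alpha_N$, and set
\begin{equation}\label{scal}
z=t(\zeta-iR),\qquad a_j=\alpha_j+\frac{i\theta_j}{R},\qquad R\to+\infty .
\end{equation}
All limits below are uniform for $(\zeta,t,\theta)$ in compact subsets of $\mathbb C\times\{\mathrm{Re}\,t>0\}\times\mathbb C^N$. We denote by $b_\alpha$ and $b_\theta$ the matrix $b$ formed with $\alpha$ and $\theta$ in place of $a$.

With $S=R+\Gamma$, the exponent in (\ref{rep}) becomes exactly
\begin{equation}
tR^2+2itR\zeta-iR\,\Tr b_\alpha+\Tr b_\theta+i\Tr\Gamma(t\zeta-b)-\frac t2\Tr\Gamma^2 .
\end{equation}
In the determinant, the terms proportional to $R$ cancel from the upper left $2\times2$ block. They remain only in the other $N-2$ diagonal entries. The averaged determinant is therefore
\begin{equation}
(-itR)^{N-2}\Big[\det(t\zeta-b+it\Gamma)-\frac t2+O(1/R)\Big],
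\end{equation}
with an error that is polynomial in $\Gamma$ and smooth in $O$. Moreover $R^{3-N}(\det S)^{(N-3)/2}$, extended by zero outside $S>0$, tends to one and is bounded by a polynomial in $\Gamma$. By dominated convergence, the integral over $\Gamma$, divided by $R^{N-3}(-itR)^{N-2}$, tends to
\begin{equation}\label{gauss}
\int\dd\Gamma\;\Gamma_{12}^2\Big[\det(t\zeta-b_\alpha+it\Gamma)-\frac t2\Big]e^{i\Tr\Gamma(t\zeta-b_\alpha)-\frac t2\Tr\Gamma^2},
\end{equation}
together with all its derivatives in $O$.

To evaluate (\ref{gauss}) for $t>0$, we shift $\Gamma=Y'/\sqrt t+i(t\zeta-b_\alpha)/t$. The $2\times2$ matrix $Y'$ carries the weight $e^{-\Tr Y'^2/2}$, and the square bracket becomes $t(Y_{12}'^2-Y'_{11}Y'_{22}-\frac12)$. This has mean zero and is even in $Y'_{12}$. So only the term $Y_{12}'^2/t$ of $\Gamma_{12}^2$ contributes, and it gives $\frac34-\frac14=\frac12$. Hence (\ref{gauss}) is a nonzero constant times
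\begin{equation}
t^{-3/2}\exp\Big(-t\zeta^2+\zeta\,\Tr b_\alpha-\frac1{2t}\Tr b_\alpha^2\Big),
\end{equation}
and this remains true for $\mathrm{Re}\,t>0$ by analyticity.

The phase $\Tr b_\alpha$ depends only on the plane spanned by the columns of $O_2$, and so does the limiting amplitude. Averaging the amplitude over $\mathrm O(2)\times\mathrm O(N-2)$, we are left with an oscillatory integral over the Grassmannian of planes, which has dimension $2(N-2)$. The critical points of the phase are the planes invariant under $\mathrm{diag}(\alpha)$, that is, the coordinate planes $\{j,l\}$. In graph coordinates $\xi$ around such a plane,
\begin{equation}
\Tr b_\alpha=\alpha_j+\alpha_l+\sum_{m\ne j,l}\left[(\alpha_m-\alpha_j)\xi_{mj}^2+(\alpha_m-\alpha_l)\xi_{ml}^2\right]+O(|\xi|^3).
\end{equation}
All critical points are thus nondegenerate, and the invariant measure has the same density at each of them.

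The stationary phase theorem~\cite{HOR} states that $R^{N-2}$ times the integral equals the sum of the Gaussian contributions of the critical points, up to $O(1/R)$, uniformly for amplitudes bounded together with sufficiently many derivatives. Up to a common constant, the Gaussian factor of the plane $\{j,l\}$ is
\begin{equation}
\prod_{m\ne j,l}\left[i(\alpha_m-\alpha_j)\right]^{-1/2}\left[i(\alpha_m-\alpha_l)\right]^{-1/2}=|\alpha_j-\alpha_l|\,\gamma_j\gamma_l,\qquad \gamma_j=\prod_{m\ne j}\left[i(\alpha_m-\alpha_j)\right]^{-1/2},
\end{equation}
with principal square roots. We conclude that
\begin{equation}\label{asy1}
\Theta_{zz}=c(t)\,R^{N-3}e^{t(R+i\zeta)^2}\left[F(\zeta,t;x)+o(1)\right],\qquad x_j=\gamma_je^{\theta_j-iR\alpha_j},
\end{equation}
where $c(t)$ is a nonzero multiple of $t^{N-7/2}$ and
\begin{equation}\label{F}
F(\zeta,t;x)=\sum_{j<l}|\alpha_j-\alpha_l|\,x_jx_l\,\exp\Big[\zeta(\alpha_j+\alpha_l)-\frac{\alpha_j^2+\alpha_l^2}{2t}\Big].
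\end{equation}

To return to $\Theta$, we keep $\zeta$, $t$ and $a$ fixed and use Taylor's formula along the line $z'=t(\zeta-iR')$, starting from a large fixed $R_0$:
\begin{equation}
\Theta=O(R)-t^2\int_{R_0}^R(R-R')\,\Theta_{zz}(z',t;a)\,\dd R' .
\end{equation}
Equation (\ref{asy1}) applies to the integrand, with $R$ replaced by $R'$ and $\theta$ by $\theta R'/R$. Put $R'=R-s/R$. The ratio $e^{t(R'+i\zeta)^2}/e^{t(R+i\zeta)^2}$ tends to $e^{-2ts}$, and for large $R$ it is bounded by $e^{-s\,\mathrm{Re}\,t/2}$ on the whole range. The function $F$ is bounded, and it changes by $o(1)$ for bounded $s$. Since $\int_0^\infty se^{-2ts}\dd s=1/(4t^2)$, we get
\begin{equation}\label{asy2}
\Theta=-\tfrac14\,c(t)\,R^{N-5}e^{t(R+i\zeta)^2}\left[F(\zeta,t;x)+o(1)\right].
\end{equation}

\subsection{The rank of the Jacobian}

Let $R\to\infty$ along a sequence on which all the phases $e^{-iR\alpha_j}$ converge. By a choice of $\theta$, the limit of $x$ can be any vector with nonzero entries. The functions in (\ref{asy2}) are holomorphic in $(\zeta,t,\theta)$, so the $o(1)$ term tends to zero with all its derivatives.

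The prefactor in (\ref{asy2}) is holomorphic, nonzero and independent of $\theta$. Division by it acts on the $d$ derivatives of order at most $k$ by an invertible matrix, and so does the change of variables from $(z,t)$ to $(\zeta,-1/2t)$. Neither operation changes the rank. It therefore suffices to choose $\alpha$ and $x$ so that no nonzero polynomial $\Pi$ of degree at most $k$ in the derivatives with respect to $\zeta$ and $-1/2t$ annihilates all the $\del F/\del x_j$ at $\zeta=0$, $t=1$. Absorbing $e^{-\alpha_l^2/2}$ into $x_l$, we see from (\ref{F}) that $\Pi$ does so exactly when
\begin{equation}\label{kernel}
\sum_{l}|\alpha_j-\alpha_l|\;\Pi(\alpha_j+\alpha_l,\alpha_j^2+\alpha_l^2)\;x_l=0,\qquad j=1,\dots,N.
\end{equation}
The following lemma, proved in the Appendix, completes the proof of Theorem~\ref{thm3}.

\begin{lemma}\label{alg}
If $N\ge d+2k+3$, there are real $\alpha_1<\dots<\alpha_N$ and nonzero complex $x_1,\dots,x_N$ such that $\Pi=0$ is the only polynomial of degree at most $k$ that satisfies (\ref{kernel}).
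\end{lemma}

\section{Conclusions}

We have asked at which order the dynamics of the resolvent of a diffusing Wishart matrix closes when the size is finite and the initial matrix is deterministic but otherwise general. For complex matrices, the averaged characteristic polynomial and its averaged inverse, studied separately in Ref.~\cite{BNW1}, combine into the Jacobian of a finite $N$ characteristic map. This leads to the exact equation (\ref{main}). At fixed $\nu$ and large $N$, its order and its order in time are the smallest possible.

For real matrices the least order is $\sqrt{2N}+O(1)$. The reason can be seen in Eq.~(\ref{F}). The continuation of the resolvent through the spectrum is governed by pairs of initial eigenvalues, and the corresponding exponents $(\alpha_j+\alpha_l,\alpha_j^2+\alpha_l^2)$ are not confined to a curve of low degree. The proof gives the same lower bound for the real symmetric Dyson Brownian motion, whose averaged logarithmic determinant is $\Theta$.

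We have not studied (\ref{main}) as an initial value problem. Since it is nonlinear, it is not claimed for averages over a random initial matrix. Values of $\beta$ other than one and two are also left open.

\section*{Appendix}

We prove Lemma~\ref{alg}. Let $\mathcal V$ be the space of polynomials $c(u,v)=\Pi(u+v,u^2+v^2)$ with $\deg\Pi\le k$. It has dimension $d$, and its elements are symmetric, of degree at most $2k$. For $1\le j<N$ let $e_j$ be the functional $c\mapsto c(\alpha_j,\alpha_{j+1})$ on $\mathcal V$.

We first choose $\alpha$ so that any $d$ or fewer of the $e_j$ are linearly independent. For a given index set $J$ with $|J|\le d$, independence is a Zariski open condition on $\alpha\in\mathbb C^N$. It is enough to show that each of these finitely many conditions can be met, since they then hold simultaneously for some increasing real $\alpha$. We use induction on $|J|$, and let $j=\max J$.

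If $j-1\notin J$, the other functionals do not involve $\alpha_j$ or $\alpha_{j+1}$. We make them independent, pick a nonzero $c$ in their common kernel, and choose $\alpha_j,\alpha_{j+1}$ with $c(\alpha_j,\alpha_{j+1})\ne0$.

If $j-1\in J$, we fix $\alpha_1,\dots,\alpha_{j-1}$ so that the functionals indexed by $J\setminus\{j\}$ are independent for one value of $\alpha_j$, and hence for all but finitely many. Let $\mathcal Z$ be the common kernel of those indexed by $J\setminus\{j-1,j\}$. It does not depend on $\alpha_j$ and has dimension at least two. The ratio of two independent elements $c,c'$ of $\mathcal Z$ is symmetric and not constant, so it depends on $v$. Thus $c(\alpha_j,\cdot)$ and $c'(\alpha_j,\cdot)$ are independent for all but finitely many $\alpha_j$. For an $\alpha_j$ outside both finite sets, the evaluations at the points $(\alpha_j,v)$ span at least two dimensions of functionals on $\mathcal Z$. One of them is not proportional to $e_{j-1}$ on $\mathcal Z$, and we take its $v$ as $\alpha_{j+1}$. This completes the induction.

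Now fix such an increasing $\alpha$. For $c\ne0$ in $\mathcal V$ let $J(c)=\{j:e_j(c)=0\}$, so that $|J(c)|\le d-1$. Consider the two $N\times N$ matrices
\begin{equation}
(\mathsf M_c)_{jl}=|\alpha_j-\alpha_l|\,c(\alpha_j,\alpha_l),\qquad (\mathsf E_c)_{jl}=(\alpha_j-\alpha_l)\,c(\alpha_j,\alpha_l).
\end{equation}
The second has rank at most $2k+2$, because $(u-v)c(u,v)$ has degree at most $2k+1$ in $u$. Their sum is strictly lower triangular. Its submatrix with rows $j+1$ and columns $j$, for $j<N$ not in $J(c)$, is triangular with nonzero diagonal. The sum thus has rank at least $N-1-|J(c)|$, and
\begin{equation}
\dim\ker\mathsf M_c\le|J(c)|+2k+3 .
\end{equation}

For a given $J$, the classes $[c]$ with $J(c)=J$ lie in a projective space of dimension $d-1-|J|$, by our choice of $\alpha$. The pairs $([c],x)$ with $J(c)=J$ and $\mathsf M_cx=0$ therefore form a constructible set of dimension at most
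\begin{equation}
(d-1-|J|)+(|J|+2k+3)=d+2k+2<N .
\end{equation}
There are finitely many sets $J$. So the vectors $x$ for which (\ref{kernel}) has a nonzero solution lie in a proper algebraic subset of $\mathbb C^N$. Any $x$ outside this subset and outside the coordinate hyperplanes has the required property.

\end{document}
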